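# Worst-Case Consistency Is Optimal at Second-Order Stationary Points: Tight Bounds for Semi-Supervised Learning under Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency regularization asks a model to agree on $K$ augmentations of each unlabeled sample. Most methods average the disagreements, while MaxMatch keeps the largest. We determine how much this choice matters. Suppose that augmentation changes the true label on a fraction $\eta$ of samples, that every class has expansion $\rho$, and that the $n_c$ classes are equally likely. We study approximate second-order stationary points of population objectives over all square-integrable representations. For a smoothed maximum with a repulsion term and weight decay, every such point gives expected robust risk $O(\eta\log K/\rho^2)$ from one label per class. No loss that is bounded below and has a bounded continuous Hessian guarantees a smaller order of error, however many labels are used to decode the representation. Among such losses that average over augmentations, the optimal order is $\eta K/\rho^2$. The lower bounds, capped at a constant, hold for small $\rho$ once the stated order exceeds $C/n_c$. They require no complexity assumption.

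## 1 Introduction

Semi-supervised learning (SSL) methods such as FixMatch [2] and ReMixMatch [3] learn from few labels by making predictions stable under data augmentation. When a sample has $K$ augmentations, their consistency losses must be combined. The usual choice is the mean. Jiang et al. [1] proposed the maximum, called the method MaxMatch, and observed gains on image benchmarks.

Their analysis leaves the reason for these gains open. Their risk bound cannot rank the two choices: with its stated constant, the consistency term in Proposition 1 of [1] is at least one for every classifier. Their convergence theorem reaches a stationary point but does not show that this point classifies well. Wei et al. [5] prove accuracy under an expansion assumption, but for global minimizers of a discontinuous objective.

We ask which consistency loss gives the best guarantee at the points that local optimization can certify. The contributions are as follows.

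- **An upper bound.** Under expansion and class balance, all approximate second-order stationary points of a smoothed worst-case population objective have expected robust risk $O(\eta\log K/\rho^2)$ from one label per class (Theorem 1).
- **Matching lower bounds.** In the range stated in the abstract, no smooth loss improves this order, and every smooth averaged loss pays $K$ in place of $\log K$ (Theorem 2). The maximum is thus optimal, with an exponentially better dependence on $K$ than the mean.
- **Algorithmic consequences.** If fixed features represent the classes accurately, polynomially many unlabeled samples and gradient steps suffice (Theorem 3). For smaller $\eta$, a convex pseudo-labeling step reaches the information-theoretic order $\eta/\rho$ on the population (Proposition 1).

## 2 Related Work

### 2.1 Consistency Regularization

The maximum over augmentations appears in MaxMatch [1] and, for supervised learning, in MaxUp [4]. Our data model follows Wei et al. [5], whose global minimizers have error of order $\eta/\rho$ when classes are large enough. HaoChen et al. [6] and Oberman [7] analyze particular averaged losses on the augmentation graph. These works each study a given objective, whereas we optimize over objectives.

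Our repulsion term is a compactly supported version of the uniformity loss [8]. Proposition 1 adapts pseudo-label denoising [5] and cut improvement [9] to a convex penalty of the hypergraph total variation type [10].

### 2.2 Vertex Expansion and Optimization Landscapes

The closest mathematical work is by Louis, Raghavendra and Vempala [11], building on Bobkov, Houdré and Tetali [12]. In graphs of degree $K$, they approximate vertex expansion by semidefinite programming with a logarithmic dependence on $K$, where the spectral method has a polynomial one. They prove matching hardness under the Small-Set Expansion Hypothesis. Hypergraph versions appear in [13]. Our Lemmas 1 and 4 adapt their Poincaré and Gaussian isoperimetric arguments.

Averaging Hessian inequalities over output directions comes from the analysis of low-rank semidefinite programs [14], [15]. Our lower bound combines the even–odd decomposition of a two-sheeted cover [16] with the matching of second moments used for semidefinite integrality gaps [17]. It gives unconditional bounds on classification error, for all smooth losses, on tasks whose classes are themselves expanders.

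## 3 Model Formulation

### 3.1 Risk Bound for Worst-Case Consistency

Let $y:\mathcal X\to[n_c]$ be the true classifier, with $n_c\ge2$. An unlabeled sample is a random tuple of *views* $T=(x_0,x_1,\dots,x_K)$, consisting of an input and $K\ge2$ augmentations. Let $P_c$ be the law of $T$ given $y(x_0)=c$. Write $\pi_c>0$ for the class probabilities and $\beta=\pi_{\max}/\pi_{\min}$. The error and the robust risk of a classifier $h$ are

$$\mathrm{Err}(h)=\mathbb P[h(x_0)\ne y(x_0)],\qquad R(h)=\mathbb P[\exists j\in\{0,\dots,K\}:h(x_j)\ne y(x_0)].$$

A set *splits* $T$ if it contains some views but not all. All sets and functions are measurable, logarithms are natural, and $C$ denotes an absolute constant.

**Definition 1.** For $\eta,\rho\in(0,1]$, an *$(\eta,\rho)$-task* satisfies $R(y)\le\eta$ and, for every class $c$ and set $S$,

$$P_c[S\text{ splits }T]\ge\rho\,\min\{P_c[x_0\in S],\,P_c[x_0\notin S]\}.\tag{1}$$

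These are the separation and expansion assumptions of [5], with expansion expressed through the boundary of $S$.

Let $\nu$ be the average of the laws of $x_0,\dots,x_K$. A *representation* is a map $f\in L^2(\nu;\mathbb R^d)$.

**Definition 2.** A point $f$ of a Hilbert space is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) of $J$ if, for all directions $u$,

$$|J'(f)[u]|\le\epsilon\|u\|,\qquad J''(f)[u,u]\ge-\epsilon\|u\|^2.$$

For an integer $p\ge1$, define

$$M_p=\Big(\eta^p+\sum_{j=1}^K|f(x_j)-f(x_0)|^{2p}\Big)^{1/p},$$

$$J_p(f)=\mathbb E M_p+\lambda\,\mathbb E\big(1-|f(x_0)-f(x_0')|^2\big)_+^3,$$

where $x_0'$ is an independent copy of $x_0$. The second term of $J_p$ prevents collapse.

For $p=1$, $M_p$ is mean consistency up to scaling and an additive constant. For $p\ge\log K$, it is within a factor $e$ of $\max\{\eta,\max_j|f(x_j)-f(x_0)|^2\}$, so it is a smoothed worst-case consistency.

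Labels are used only to name the classes. Draw one input $z_c$ from each class, independently of $f$, and set $h_f(x)=\arg\min_c|f(x)-f(z_c)|$.

**Theorem 1 (Risk at stationary points).** *Let $q=\min\{p,\lceil\log K\rceil\}$, $\lambda=\rho^2/(720q\pi_{\max})$ and $d\ge\max\{p,\sqrt{n_c/\eta}\}$. On every $(\eta,\rho)$-task, every $\eta$-SOSP $f$ of $J_p+\eta\|\cdot\|_\nu^2$ in $L^2(\nu;\mathbb R^d)$ satisfies*

$$\mathbb E_z R(h_f)\le C\beta\,qK^{1/p}\,\frac{\eta}{\rho^2}.\tag{2}$$

**Remark 1.** The factor $qK^{1/p}$ equals $K$ for the mean and is $O(\log K)$ for every $p\ge\log K$. Points satisfying the hypothesis always exist, by Fact 1 in Appendix A. The proof is in Appendix B.

### 3.2 Lower Bounds for General Losses

An upper bound cannot show that the mean is worse, or that no third choice is better. We now allow the loss to be designed freely.

**Definition 3.** A *smooth objective* has the form

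$$J(f)=\mathbb E\,L\big(f(T_1),\dots,f(T_B)\big),$$

where the $T_b$ are independent samples and $f(T_b)$ lists the outputs on all views. The function $L$ is $C^2$, is bounded below, and has a bounded Hessian. The objective is *averaged* if it can be written in this form with each $T_b$ replaced by the pair $(x_{b,0},x_{b,j_b})$, for independent uniform $j_b\in[K]$.

The loss, batch size and output dimension may depend on $\eta,\rho,K,n_c$. The definition includes any $C^2$ loss on the closed probability simplex applied to softmax outputs, as well as contrastive losses on smoothly bounded embeddings. The objective of Theorem 1 is smooth, and it is averaged when $p=1$.

**Theorem 2 (Limits of loss design).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $J$ be a smooth objective and put $\Gamma=\log K$, or let $J$ be averaged and put $\Gamma=K$. Suppose that*

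$$\rho\le c_0,\qquad \eta\ge\frac{C_0\rho^2}{n_c\Gamma}.$$

*For every $\epsilon>0$, there are an $(\eta,\rho)$-task with equally likely classes and an $\epsilon$-SOSP $f$ of $J$ in $L^2(\nu;\mathbb R^d)$ such that every decoder $\psi:\mathbb R^d\to[n_c]$ has*

$$\mathrm{Err}(\psi\circ f)\ge c_0\min\Big\{1,\frac{\eta\Gamma}{\rho^2}\Big\}.$$

*If $n_c=2$, then $f(x_0)$ is independent of $y(x_0)$.*

*Proof sketch.* An input is a point on a high-dimensional sphere together with a sign, and the sign determines the class. We arrange that the correlation between the signs of two views nearly equals the inner product of their positions. The Hessian in a direction that uses the sign is then nearly a sum of Hessians in directions that ignore it. Hence a near-optimal representation that ignores the sign is an approximate SOSP.

Gaussian isoperimetry allows this arrangement at $\eta\asymp\rho^2/\log K$. An averaged loss sees only pairs of views, so the sign changes can be concentrated on fewer samples, which gives $\eta\asymp\rho^2/K$. Appendix C contains the full proof. ∎

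**Remark 2.** For equally likely classes, in the range of Theorem 2, the two theorems determine the best guarantee over all tasks and all approximate SOSPs.

| Objectives allowed | Optimal order of error | Attained by |
|---|---|---|
| Averaged smooth objectives | $\min\{1,\eta K/\rho^2\}$ | Mean consistency |
| All smooth objectives | $\min\{1,\eta\log K/\rho^2\}$ | Smoothed worst-case consistency |

For example, take two classes and $\eta=C_0\rho^2/K$. Every averaged objective has approximate SOSPs at chance level on some task. The worst-case objective guarantees expected robust risk $O(\log K/K)$ on every task.

**Remark 3.** In the hard tasks, the views are independent and identically distributed given a latent variable, as with random augmentations of one image. Their law has no atoms. One can therefore reset $f$ at finitely many labeled points to fit a supervised loss, without changing $J$ or the error.

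## 4 Optimization

The proof of Theorem 1 tests stationarity in only a few directions, so it extends to parametric models that approximately contain them.

Let $\phi:\mathcal X\to\mathbb R^W$ satisfy $|\phi|\le1$, and put $f_\theta=\theta\phi$ for $\theta\in\mathbb R^{d\times W}$. Let $e_y$ be the one-hot label function. Appendix B shows that $J_p''$ has norm at most $\kappa_p=CK(pK^{1/p}+n_c)$ on $L^2(\nu;\mathbb R^d)$, and we take $\kappa_p\ge1$. Let $\widehat J_p$ be the empirical objective on $n_u$ samples, grouped into independent pairs for the repulsion term.

**Theorem 3 (Finite samples).** *Use the task and parameters of Theorem 1. Suppose that some $\Theta\in\mathbb R^{n_c\times W}$ satisfies $\|\Theta\phi-e_y\|_\nu\le\eta/\kappa_p$ and $\|\Theta\|_F\le B_0$, where $B_0\ge1$. Put $\mu=\eta/B_0^2$. A sample size*

$$n_u=\mathrm{poly}\big(W,d,K,n_c,B_0,1/\eta,\log(1/\delta)\big)$$

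*ensures, with probability at least $1-\delta$, that (2) holds for $f_\theta$ at every $(\mu/2)$-SOSP $\theta$ of $\widehat J_p(f_\theta)+\mu\|\theta\|_F^2$. Perturbed gradient descent finds such a point with high probability in polynomially many steps.*

The number of labels remains $n_c$, whatever the feature dimension. The proof is in Appendix D.

## 5 Instantiation with Pseudo-Labels

Theorem 2 does not cover $\eta$ below the order $\rho^2/(n_c\log K)$. In that range a second stage improves the rate. Like MaxMatch, it combines pseudo-labels with an exact maximum. Given a classifier $h$, define the following convex objective on maps $g$ into the probability simplex:

$$H(g)=\mathbb E\max_j\|g(x_j)-g(x_0)\|_1+\frac\rho4\,\mathbb E\big[1-g_{h(x_0)}(x_0)\big].$$

**Proposition 1.** *(a) On an $(\eta,\rho)$-task, suppose that $h$ has error at most $1/4$ within each class. If $H(g)\le\inf H+\eta$, then $R(\arg\max g)\le48\eta/\rho$.*

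*(b) Let $\eta\le\rho/n_c$. Every learner with a fixed finite label budget has expected error at least $\eta/(4\rho)$ on some $(\eta,\rho)$-task with equally likely classes, even if it knows the law of $T$.*

**Remark 4.** Take equally likely classes and $p\ge\log K$. By (2) and Markov's inequality, $h_f$ satisfies the hypothesis of (a) with probability at least $1-Cn_c\eta\log K/\rho^2$. When this probability is large, the two stages match the order that [5] obtains by global minimization. The proof is in Appendix E.

## 6 Conclusion

For balanced tasks with expansion, in the range of Theorem 2, smoothed worst-case consistency has the best guarantee at approximate second-order stationary points among all smooth objectives. Averaging loses a factor of order $K/\log K$ until the error saturates.

The comparison is minimax and does not assert that the maximum wins on every task. The lower bound concerns unrestricted representations, and it shows that bad points exist without showing that a given optimizer reaches them. Stop-gradient updates, hard confidence thresholds and feature learning in deep networks remain outside the analysis.

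## Appendix A: Preliminaries

Let $\mathcal N$ be standard Gaussian measure on $\mathbb R^m$, and let $\Phi$ be the standard normal distribution function.

**Fact 1 (Smooth variational principle [18]).** Let $J$ be continuous and bounded below on a Hilbert space, and let $\epsilon>0$. There are $f,g$ with $\|f-g\|\le1$ such that $f$ minimizes $J+\frac\epsilon2\|\cdot-g\|^2$. If $J$ is twice differentiable along lines, $f$ is therefore an $\epsilon$-SOSP.

**Fact 2 (Gaussian isoperimetry [19]).** If sets $S_1,S_2$ of positive measure are at distance at least $t>0$, then $\Phi^{-1}(1-\mathcal N(S_2))-\Phi^{-1}(\mathcal N(S_1))\ge t$.

**Fact 3 ([20]).** If $0<\mathcal N(S)<1$ and $G\sim\mathcal N$, then $z\mapsto\Phi^{-1}(\mathbb P[z+\sigma G\in S])$ is $1/\sigma$-Lipschitz.

**Fact 4 ([21]).** For a nonnegative function on Euclidean space with Lipschitz gradient and Hessian, perturbed gradient descent finds an $\epsilon$-SOSP with probability $1-\delta$. The number of steps is polynomial in the Lipschitz constants, the initial value, the dimension, $1/\epsilon$ and $\log(1/\delta)$.

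A bounded Hessian makes every smooth objective continuous on $L^2$ and justifies differentiating twice under the expectation.

## Appendix B: Proof of Theorem 1

Put $A=K^{1/p}$ and $\gamma=\rho^2/(60q)$, so that $\lambda=\gamma/(12\pi_{\max})\le n_c/720$. Write

$$\Delta_j=f(x_j)-f(x_0),\qquad s_j=|\Delta_j|^2,\qquad Q=\mathbb EM_p.$$

Let $V_c=\mathbb E_c|f(x_0)-\mathbb E_cf(x_0)|^2$ and $V=\sum_c\pi_cV_c$.

**Lemma 1.** *Every representation satisfies $\gamma V\le Q$.*

*Proof.* First let $g$ be scalar, shifted so that $g(x_0)$ has median zero under $P_c$. Put $\omega=\max_j|g(x_j)-g(x_0)|$. Apply (1) to $\{g>t\}$ for $t>0$ and to $\{g<t\}$ for $t<0$. Either set can split $T$ only if $|t-g(x_0)|\le\omega$. Integrating against $2|t|\,dt$ gives

$$\rho\,\mathbb E_cg(x_0)^2\le\mathbb E_c\big[4|g(x_0)|\omega+2\omega^2\big]\le\frac\rho2\,\mathbb E_cg(x_0)^2+\frac{10}\rho\,\mathbb E_c\omega^2.$$

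Thus $\mathrm{Var}_c\,g(x_0)\le20\rho^{-2}\mathbb E_c\omega^2$.

Now take $g=\langle G,f\rangle$ for a standard Gaussian vector $G$, and average over $G$. The variance averages to $V_c$. Since $(2q-1)!!\le q^q$,

$$\mathbb E_G\max_j\langle G,\Delta_j\rangle^2\le\Big(\sum_j\mathbb E_G\langle G,\Delta_j\rangle^{2q}\Big)^{1/q}\le q\Big(\sum_js_j^q\Big)^{1/q}\le eqM_p.$$

The last step holds because either $q=p$ or $K^{1/q}\le e$. Average over classes and use $20e\le60$. ∎

We next record the derivatives of the loss. Put $w_j=(s_j/M_p)^{p-1}$, with $w_j=1$ when $p=1$. Hölder's inequality gives $\sum_jw_j\le A$. In a direction $u$, with $U_j=u(x_j)-u(x_0)$,

$$M_p'=2\sum_jw_j\langle\Delta_j,U_j\rangle,$$

$$M_p''=\sum_jw_j\Big(2|U_j|^2+4(p-1)\frac{\langle\Delta_j,U_j\rangle^2}{s_j}\Big)-(p-1)\frac{(M_p')^2}{M_p}.\tag{3}$$

Fractions with $s_j=0$ are read as zero.

For the repulsion term, put $\Delta=f(x_0)-f(x_0')$, $s=|\Delta|^2$, $t=(1-s)_+$ and $U=u(x_0)-u(x_0')$. Then

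$$(t^3)'=-6t^2\langle\Delta,U\rangle,\qquad (t^3)''=-6t^2|U|^2+24t\langle\Delta,U\rangle^2.\tag{4}$$

Cauchy–Schwarz gives $0\le M_p''\le4pA\max_j|U_j|^2$ and $|(t^3)''|\le6|U|^2$. This proves smoothness and the bound $\kappa_p$ of Section 4.

**Lemma 2.** *Let $u_{ic}(x)=\mathbb I[y(x)=c]\,e_i$ for $i\in[d]$ and $c\in[n_c]$. Inequality (2) holds whenever*

$$J_p'(f)[f]\le\eta,\qquad\frac1d\sum_{i,c}J_p''(f)[u_{ic},u_{ic}]\ge-6\eta.\tag{5}$$

*Proof.* **Step 1: different classes are separated.** Let $D=\mathbb E\big[t^2\,\mathbb I[y(x_0)\ne y(x_0')]\big]$. For any two inputs,

$$\sum_c\big(\mathbb I[y(x)=c]-\mathbb I[y(x')=c]\big)^2=2\,\mathbb I[y(x)\ne y(x')].$$

By (3) and $d\ge p$, the consistency term contributes at most $2A(2+4(p-1)/d)\,\eta\le12A\eta$ to the normalized sum in (5). By (4), the repulsion term contributes

$$2\lambda\,\mathbb E\Big[\mathbb I[y(x_0)\ne y(x_0')]\Big(-6t^2+\frac{24ts}d\Big)\Big]\le-6\lambda D+\frac{96\lambda}{d^2}.$$

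Here we used $ts\le t$ and $24t/d\le3t^2+48/d^2$. Since $96\lambda/d^2\le\eta$, the second condition in (5) yields

$$6\lambda D\le19A\eta.\tag{6}$$

**Step 2: each class is concentrated.** We have $\sum_jw_js_j=M_p-\eta^p/M_p^{p-1}\ge M_p-\eta$. Splitting according to whether the two labels agree gives

$$\mathbb E[t^2s]\le D+2\sum_c\pi_c^2V_c\le D+2\pi_{\max}V.$$

The first condition in (5), together with (6) and Lemma 1, now gives

$$\eta\ge2\,\mathbb E\sum_jw_js_j-6\lambda\,\mathbb E[t^2s]\ge2Q-2\eta-19A\eta-\gamma V\ge Q-21A\eta.$$

Consequently,

$$Q\le22A\eta,\qquad V\le22A\eta/\gamma,\qquad D\le38\pi_{\max}A\eta/\gamma.$$

**Step 3: one label per class suffices.** All views are classified correctly if the following three conditions hold:

1. $|f(x_0)-f(z_{y(x_0)})|\le1/8$;
2. $\max_j|\Delta_j|\le1/8$;
3. $|f(x_0)-f(z_c)|>1/2$ for every $c\ne y(x_0)$.

Indeed, each $f(x_j)$ is then within $1/4$ of $f(z_{y(x_0)})$ and farther than $3/8$ from every other $f(z_c)$. By Markov's inequality and a union bound, the conditions fail with probabilities at most $128V$, $64Q$ and $16D/(9\pi_{\min})$, respectively. Their sum is at most $C\beta A\eta/\gamma$. ∎

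To finish the proof of Theorem 1, let $f$ be an $\eta$-SOSP of $J_p+\eta\|\cdot\|_\nu^2$. Then

$$J_p'(f)[f]\le\eta\|f\|_\nu-2\eta\|f\|_\nu^2\le\eta/8,\qquad J_p''(f)[u,u]\ge-3\eta\|u\|_\nu^2.$$

Since $d^{-1}\sum_{i,c}\|u_{ic}\|_\nu^2=1$, both conditions in (5) hold. ∎

## Appendix C: Proof of Theorem 2

### C.1 Stationary Points That Ignore the Label

Let $\mathcal X=\mathcal Z\times\{\pm1\}$. List the inputs seen by the loss as $(v_\alpha,a_\alpha)$ for $\alpha\in[N]$. Here $N=B(K+1)$ in general and $N=2B$ for an averaged objective. Write $\mathbf v=(v_1,\dots,v_N)$, and let $\kappa$ bound the operator norm of the Hessian of $L$.

**Lemma 3.** *Suppose that every $(v_\alpha,a_\alpha)$ has law $\nu$ and that $\mathbb E[a_\alpha\mid\mathbf v]=0$. Put $C_{\alpha\alpha'}=\mathbb E[a_\alpha a_{\alpha'}\mid\mathbf v]$. Suppose that a map $b:\mathcal Z\to\mathbb S^{m-1}$ satisfies, almost surely and for all $\alpha,\alpha'$,*

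$$\mathbb E\Big[\,\big|C_{\alpha\alpha'}-\langle b(v_\alpha),b(v_{\alpha'})\rangle\big|\ \Big|\ v_\alpha\Big]\le\tau.\tag{7}$$

*Then, for every $\epsilon>0$, $J$ has an $(\epsilon+\kappa N^2\tau)$-SOSP that does not depend on the sign.*

*Proof.* Apply Fact 1 on the closed subspace of functions of $v$ alone. It gives an $\epsilon$-SOSP $f$ of the restricted objective.

Any direction in the full space can be written as $u(v,a)=u_0(v)+a\,u_1(v)$, and $\|u\|^2=\|u_0\|^2+\|u_1\|^2$. The gradient of $L$ at $f$ and its Hessian blocks $H_{\alpha\alpha'}$ depend only on $\mathbf v$. Conditioning on $\mathbf v$ therefore removes all terms that are linear in the signs. Thus $J'(f)[u]=J'(f)[u_0]$, which has absolute value at most $\epsilon\|u\|$, and

$$J''(f)[u,u]=J''(f)[u_0,u_0]+\mathbb E\sum_{\alpha,\alpha'}C_{\alpha\alpha'}\,u_1(v_\alpha)^\top H_{\alpha\alpha'}u_1(v_{\alpha'}).$$

The first term is at least $-\epsilon\|u_0\|^2$. In the second, replace $C_{\alpha\alpha'}$ by $\langle b(v_\alpha),b(v_{\alpha'})\rangle$. With $b^{(i)}$ denoting the coordinates of $b$, the result is

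$$\sum_{i=1}^mJ''(f)[b^{(i)}u_1,b^{(i)}u_1]\ge-\epsilon\sum_{i=1}^m\|b^{(i)}u_1\|^2=-\epsilon\|u_1\|^2.$$

The inequality holds because each $b^{(i)}u_1$ ignores the sign. Finally,

$$|u_1(v_\alpha)^\top H_{\alpha\alpha'}u_1(v_{\alpha'})|\le\frac\kappa2\big(|u_1(v_\alpha)|^2+|u_1(v_{\alpha'})|^2\big).$$

By (7), the replacement changes the value by at most $\kappa N^2\tau\|u_1\|^2$. ∎

### C.2 Expansion of Gaussian Views

For $\zeta\in(0,1]$, let

$$\xi_j=\sqrt{1-\zeta}\,Z+\sqrt\zeta\,G_j,\qquad b_j=\xi_j/|\xi_j|,\tag{8}$$

where $Z,G_0,G_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^m$ and $m\ge2$. The next lemma is a variant of [11, Theorem 4.1].

**Lemma 4.** *There is an absolute $c_1>0$ such that, for all $n\ge2$ and $S\subseteq\mathbb R^m$,*

$$\mathbb P[S\text{ splits }(\xi_0,\dots,\xi_{n-1})]\ge c_1\min\{1,\sqrt{\zeta\log n}\}\,\min\{\mathcal N(S),1-\mathcal N(S)\}.$$

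*Applied to cones, this gives the same bound for $(b_0,\dots,b_{n-1})$ and uniform measure on the sphere.*

*Proof.* Assume $0<\mathcal N(S)<1$, and call the splitting probability $P$. Let $F(z)=\mathbb P[\xi_0\in S\mid Z=z]$, and define

$$Z_+=\{F\ge1-\tfrac1{2n}\},\qquad Z_-=\{F\le\tfrac1{2n}\},\qquad r=\min\{\mathcal N(Z_+),\mathcal N(Z_-)\}.$$

Let $Z_\circ$ be the rest of $\mathbb R^m$.

Given $Z$, the splitting probability is $1-F^n-(1-F)^n$. This function of $F$ is concave and symmetric about $1/2$. At $F=1/(2n)$ it is at least $nF(1-F)^{n-1}\ge1/4$, so it is at least $1/4$ on $Z_\circ$. It is also at least $2F(1-F)\ge\min\{F,1-F\}$ everywhere.

It follows that $\mathcal N(Z_\circ)\le4P$ and $\mathcal N(S)=\mathbb EF\le\mathcal N(Z_+)+4P$. The same argument applies to the complement of $S$, so

$$\min\{\mathcal N(S),1-\mathcal N(S)\}\le r+4P.\tag{9}$$

If $r=0$, we are done. Otherwise put $t=\Phi^{-1}(1-\frac1{2n})$, which is at least a constant multiple of $\sqrt{\log n}$. By Fact 3, the sets $Z_+$ and $Z_-$ are at distance at least $2t\sqrt\zeta$. By Fact 2, the interval

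$$\big[\Phi^{-1}(\mathcal N(Z_+)),\ \Phi^{-1}(1-\mathcal N(Z_-))\big]$$

has length at least $2t\sqrt\zeta$. On this interval $\Phi'\ge\frac12\min\{\Phi,1-\Phi\}\ge r/2$, and the integral of $\Phi'$ over it equals $\mathcal N(Z_\circ)$. Hence $rt\sqrt\zeta\le4P$. Substituting into (9) proves the lemma. ∎

### C.3 The Hard Tasks

The task is a disjoint union of components, each a copy of $\mathbb S^{m-1}\times\{\pm1\}$. All views of a sample lie in one component. There are three kinds of component. Below, $C_1$ is a large absolute constant, and $c_0$ is then chosen small enough.

**Neutral components.** The views are independent and uniform, and the whole component is one class. Augmentation never changes the label. Condition (1) holds because $2r(1-r)\ge\min\{r,1-r\}$ for $r\in[0,1]$.

**Hard components for general objectives.** The two signs are two classes. Set $\zeta=C_1\rho^2/\log K\le1/2$ and draw positions $b_0,\dots,b_K$ by (8). Draw the signs independently of the positions:

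- with probability $1-\zeta$, all views receive one common uniform sign;
- with probability $\zeta$, they receive independent uniform signs.

The label changes with probability at most $\zeta$. Given the positions, each sign has mean zero and distinct views have sign correlation $1-\zeta$.

To check (1), condition on the sign $a$ of $x_0$. With probability at least $1/2$, all views have sign $a$, independently of the positions. Apply Lemma 4 with $n=K+1$ to the section $\{b:(b,a)\in S\}$. The expansion is at least $\frac{c_1}2\min\{1,\sqrt{C_1}\rho\}\ge\rho$.

**Hard components for averaged objectives.** Again the two signs are two classes. Set

$$\zeta=C_1\rho^2\le\frac12,\qquad w=\frac{2K}{(K+1)^2},\qquad\eta_*=\frac{\zeta w}{1-\zeta/2+\zeta w}\le\min\Big\{\frac{3\zeta}K,\frac13\Big\}.$$

Draw two positions $b_0,b_1$ by (8) and an independent uniform sign $a$. Then generate the $K+1$ views:

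- with probability $1-\eta_*$, the sample is *clean*: each view is independently $(b_1,a)$ with probability $1/(K+1)$, and $(b_0,a)$ otherwise;
- with probability $\eta_*$, the sample is *ambiguous*: each view is independently $(b_1,-a)$ or $(b_0,a)$ with equal probability.

The label changes with probability at most $\eta_*$.

The sign of $x_0$ is independent of the positions, the type of sample and the choices made by the views. With probability at least $\frac23\big(\frac K{K+1}\big)^K\ge\frac2{3e}$, the sample is clean and uses both positions. This event is independent of $(b_0,b_1)$. Lemma 4 with $n=2$ therefore gives expansion at least $\frac{2c_1}{3e}\min\{1,\rho\sqrt{C_1\log2}\}\ge\rho$.

Now consider a pair $(x_0,x_j)$, which is all that an averaged loss sees of the sample. Given its two positions, each sign has mean zero. If the positions coincide, so do the signs. If they differ, they have the exchangeable law of $(b_0,b_1)$ for both types of sample. Given the two positions, the sample is then ambiguous with probability

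$$\frac{\eta_*/2}{(1-\eta_*)w+\eta_*/2}=\frac\zeta2.$$

The conditional sign correlation in this case is $1-\zeta$.

**Assembling the task.** In either hard component, the label changes with probability at most $\bar\eta=3C_1\rho^2/\Gamma$. Put $C_0=6C_1$ and

$$n_h=\min\Big\{\Big\lfloor\frac{n_c}2\Big\rfloor,\Big\lfloor\frac{n_c\eta}{2\bar\eta}\Big\rfloor\Big\}\ge1.$$

Take $n_h$ hard components of the appropriate kind, each with probability $2/n_c$. Add $n_c-2n_h$ neutral components, each with probability $1/n_c$. The classes are equally likely and $R(y)\le2n_h\bar\eta/n_c\le\eta$, so this is an $(\eta,\rho)$-task. All views have the same marginal law.

Let $v$ consist of the component and the position, and let $b(v)$ be the position. We verify (7) as $m\to\infty$. There are three cases.

1. For identical positions within a sample, the sign correlation and the inner product both equal one.
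2. For distinct positions within a sample from a hard component, the correlation is $1-\zeta$. The inner product tends to $1-\zeta$ in probability, by the law of large numbers.
3. For different samples, or distinct views in a neutral component, the correlation is zero. The inner product tends to zero in probability.

The batch law and the correlations are invariant under a common rotation of all positions. The left side of (7) thus depends on $v_\alpha$ only through its component. There are finitely many components, so bounded convergence gives (7) with $\tau\to0$.

Choose $m$ so that $\kappa N^2\tau\le\epsilon/2$, and apply Lemma 3 with $\epsilon/2$. We obtain an $\epsilon$-SOSP $f$ that ignores the sign. Within each hard component, $f(x_0)$ is independent of the label. Every decoder therefore has error at least

$$\frac{n_h}{n_c}\ge\min\Big\{\frac13,\frac\eta{4\bar\eta}\Big\}\ge c_0\min\Big\{1,\frac{\eta\Gamma}{\rho^2}\Big\}.$$

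When $n_c=2$, the task is a single hard component, which gives the independence claim. ∎

## Appendix D: Proof of Theorem 3

Since $|\phi|\le1$, equations (3) and (4) bound the Hessian in $\theta$ of the loss on each pair of samples by a polynomial in $p,K,n_c$. The gradient vanishes at $\theta=0$. Differentiating $M_p$ once more gives a bound $\mathrm{poly}(p,K)M_p^{-1/2}\le\mathrm{poly}(p,K)\eta^{-1/2}$, and the repulsion kernel has a Lipschitz Hessian. As $p\le d$, the gradient and Hessian have polynomial Lipschitz constants. The objective is nonnegative and equals $\eta+\lambda$ at zero, so Fact 4 gives the number of steps.

Let $\theta$ be an empirical $(\mu/2)$-SOSP. In the direction $\theta$, the consistency term has nonnegative derivative. The repulsion term has derivative at least $-\lambda$, because $6t^2s\le1$. Hence

$$2\mu\|\theta\|_F^2\le\lambda+\frac\mu2\|\theta\|_F,$$

so $\|\theta\|_F\le1+\sqrt{\lambda/\mu}$.

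On this ball, every entry of the gradient and Hessian is polynomially bounded and polynomially Lipschitz. Apply Hoeffding's inequality to each entry on a net of inverse-polynomial mesh. The logarithm of the size of the net is polynomial. With the stated sample size and probability, the empirical and population gradients and Hessians are then within $\mu/2$ in norm throughout the ball. On this event, $\theta$ is a $\mu$-SOSP of $J_p(f_\theta)+\mu\|\theta\|_F^2$.

The direction $\theta$ gives $J_p'(f_\theta)[f_\theta]\le\mu/8\le\eta$. Let $\tilde u_{ic}=(\Theta\phi)_c\,e_i$. These directions lie in the model, so

$$\frac1d\sum_{i,c}J_p''(f_\theta)[\tilde u_{ic},\tilde u_{ic}]\ge-3\mu\|\Theta\|_F^2\ge-3\eta.$$

Replacing $\tilde u_{ic}$ by $u_{ic}$ changes the left side by at most

$$\kappa_p\,\|\Theta\phi-e_y\|_\nu\,\|\Theta\phi+e_y\|_\nu\le3\eta.$$

Thus (5) holds, and Lemma 2 applies. ∎

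## Appendix E: Proof of Proposition 1

**(a)** Write $\omega=\max_j\|g(x_j)-g(x_0)\|_1$. Fix a class $c$, put $u=1-g_c(x_0)$, and let $m_c\ge0$ be a median of $u$ under $P_c$.

The coordinates of $g(x_j)-g(x_0)$ sum to zero, so the range of $g_c$ on $T$ has length at most $\omega$. Integrating (1) over the level sets of $g_c$ gives

$$\rho\,\mathbb E_c|u-m_c|\le\mathbb E_c\omega.$$

Let $\sigma=1$ if $h(x_0)=c$, and $\sigma=-1$ otherwise. Then $\mathbb E_c\sigma\ge1/2$ and

$$1-g_{h(x_0)}(x_0)-\mathbb I[h(x_0)\ne c]\ge\sigma u.$$

Moreover,

$$\mathbb E_c[\sigma u]\ge\frac{m_c}2-\mathbb E_c|u-m_c|\ge\frac12\,\mathbb E_cu-\frac3{2\rho}\,\mathbb E_c\omega.$$

We have $H(g)\le H(e_y)+\eta\le3\eta+\frac\rho4\mathrm{Err}(h)$. Averaging over classes yields

$$3\eta\ge\mathbb E\omega+\frac\rho4\Big(\frac12\,\mathbb Eu-\frac3{2\rho}\,\mathbb E\omega\Big)\ge\frac\rho8\,\mathbb E[u+\omega].$$

A robust error requires $g_{y(x_0)}(x_j)\le1/2$ for some $j$, and hence $u+\omega\ge1/2$. Markov's inequality gives the bound $48\eta/\rho$.

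**(b)** Take one core point $o_c$ for each class, and $2N$ further points of equal mass and total mass $\eta/\rho$. Assign a uniformly random half of the further points to class 1 and the rest to class 2. Choose the core masses so that all classes are equally likely, which is possible since $\eta/\rho\le1/n_c$.

All views equal $x_0$, with one exception. When $x_0$ is not a core point, with probability $\rho$ we set $x_1=o_1$ and $x_2=\dots=x_K=o_2$. Then $R(y)=\eta$.

To check (1), replace $S$ by its complement if necessary, so that $o_c\notin S$. Every class-$c$ point of $S$ then has its sample split with probability at least $\rho$.

The law of $T$ does not depend on the random assignment. As $N\to\infty$, a fixed number of labels reveals a vanishing fraction of the further points, and each unrevealed label has posterior probability tending to $1/2$. The expected error is therefore at least $\frac{\eta}{2\rho}-o(1)$, which exceeds $\frac\eta{4\rho}$ for large $N$. Some fixed assignment attains at least this average. ∎
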